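\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\conv}{\mathbin{\Box}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{Classes of Discrete Convex Functions Determined by\\ Projection and Addition Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how large a class of discrete convex functions can be if it is to admit the basic operations. A class of functions on $\ZZ^n$ is called admissible if it is closed under projection and under adding separable convex functions, and if its members that depend on a single variable are convex. We show that integrally convex functions form the largest admissible class. The main result is that there is also a largest admissible class closed under addition, namely the class of directed discrete midpoint convex functions. No symmetry of the class is assumed. It follows that a function is directed discrete midpoint convex exactly when every sum of copies of it is integrally convex. We also characterize M$^\natural$- and L$^\natural$-convexity in the same way, and prove a dichotomy for classes closed under composition.
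\end{abstract}

{\bf Keywords}: Discrete convex analysis, Integrally convex function, Directed discrete midpoint convexity, Partial minimization, Valued constraints

\section{Introduction}

Discrete convex analysis \cite{Mbook} works with many notions of convexity for functions $f:\ZZ^n\to\RR\cup\{+\infty\}$. Most of them are special cases of the integral convexity of Favati--Tardella \cite{FT}; see \cite{MT} for a survey. Each notion is introduced through an inequality, an exchange axiom, or an extension to real variables. One then examines which operations preserve it \cite{MM,Msurvey}.

The operations of interest here are the following, where $V=\{1,\dots,n\}$:
\begin{itemize}
\item addition $f+g$;
\item convolution $(f\conv g)(x)=\inf\{f(y)+g(x-y)\mid y\in\ZZ^n\}$;
\item projection, or partial minimization, to a subset $U\subseteq V$:
\begin{equation}\label{proj}
f^U(x)=\inf\{f(y)\mid y\in\ZZ^n,\ y_i=x_i\ (i\in U)\}\qquad(x\in\ZZ^n).
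\end{equation}
\end{itemize}
We regard $f^U$ as a function on $\ZZ^n$ that does not depend on the variables outside $U$. It is the convolution of $f$ with a separable convex function, the indicator function of $\{z\mid z_i=0\ (i\in U)\}$. A class is said to be closed under an operation if it contains the result whenever the result does not take the value $-\infty$.

Addition and projection are the two operations of dynamic programming, and both preserve convexity in real variables. For integer variables the situation is as follows.
\begin{itemize}
\item Integral convexity is preserved by projection and by convolution with separable convex functions, as proved by Moriguchi--Murota \cite{MM}. It is not preserved by addition \cite{MS}.
\item Local and global discrete midpoint convexity are preserved by addition \cite{MMTT}. They are not preserved by convolution with separable convex functions \cite{MM}.\footnote{The projection theorems of \cite{MM} for these two classes discard the eliminated variables. For $n\ge3$ the two classes are not closed under (\ref{proj}); see Example~\ref{EXdmc}.}
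\item L$^\natural$-convexity is preserved by addition and by convolution with separable convex functions \cite{Mbook}. So is the more general directed discrete midpoint convexity (DDM-convexity) of Tamura--Tsurumi \cite{TT}.
\end{itemize}

These results treat one class at a time. They leave open whether some wider or quite different notion of convexity admits the same operations. To settle this we take the operations as axioms, and ask for convexity only in one variable, where its meaning is clear. A class $\cC$ of functions on $\ZZ^n$ is called {\em admissible} if:
\begin{itemize}
\item[(A1)] $f+\varphi\in\cC$ for every $f\in\cC$ and every separable convex function $\varphi$;
\item[(A2)] $\cC$ is closed under projection (\ref{proj});
\item[(A3)] every member of $\cC$ that depends on only one variable is a discrete convex function of that variable.
\end{itemize}
The dimension $n$ is fixed. Invariance under origin shifts, permutations, or sign changes is not required. The results of this paper are the following.
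\begin{itemize}
\item Integrally convex functions form the largest admissible class (Theorem~\ref{THic}). This is a converse of the projection theorem of \cite{MM}.
\item DDM-convex functions form the largest admissible class closed under addition (Theorem~\ref{THmain}). This is the main result.
\item All sums built from a given family of functions are integrally convex if and only if each member of the family is DDM-convex (Theorem~\ref{THfamily}).
\item Up to sign changes of the variables, closure under convolution forces M$^\natural$-convexity. Closure under addition and origin shift, together with Fenchel duality, forces L$^\natural$-convexity (Theorems~\ref{THM} and \ref{THL}).
\item A class closed under composition and the elementary transformations either consists of DDM-convex functions, or has only the edge directions $\pm e^i$ and $\pm e^i\pm e^k$ of bisubmodular polyhedra (Theorem~\ref{THcomp}).
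\end{itemize}

The closest earlier classification is that of Danilov--Koshevoy \cite{DK}, who describe classes of discrete convex sets by unimodular systems; see also \cite{BK}, and \cite{Omega} for classes of functions closed under convolution. Our Theorems~\ref{THM} and \ref{THL} belong to that line of work, from which we take the use of edge directions. In that theory, however, integer operations agree with the corresponding operations on convex hulls. This fails for sums of DDM-convex functions, since every function on $\{0,1\}^n$ is DDM-convex. Hence Theorem~\ref{THmain} needs a different argument.

Kiselman--Samieinia \cite{KS} study classes that are defined by difference operators and preserved by projection. Kimura--Makino--Yamada--Yoshizumi \cite{KMYY} characterize the integrally convex sets that are determined by their two-dimensional projections, and these sets are DDM-convex. Two ideas in our proofs come from valued constraint satisfaction: building constraints by addition and minimization \cite{CCCJZ}, and studying a graph on pairs of values \cite{KZ}.

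Section~\ref{SCpre} collects definitions and the known results that we use. Sections~\ref{SCproj}--\ref{SCcomp} treat projection, addition, convolution, and composition in turn, and Section~\ref{SCend} gives a summary.

\section{Preliminaries}\label{SCpre}

\subsection{Basic definitions and notation}

We write $e^i$ for the $i$th unit vector and $\one_U$ for the characteristic vector of $U\subseteq V$. The indicator function $\delta_S$ of a set $S$ is $0$ on $S$ and $+\infty$ elsewhere. A {\em box} is a product of intervals of integers, and $[x,y]$ denotes the smallest box containing $x$ and $y$.

We put $\dom f=\{x\mid f(x)<+\infty\}$ and $f[-p](x)=f(x)-\langle p,x\rangle$ for $p\in\RR^n$. The function identically equal to $+\infty$ has no minimizer, and is regarded as having all the convexity properties below.

A function $\psi:\ZZ\to\RR\cup\{+\infty\}$ is {\em discrete convex} if $\dom\psi$ is an interval of integers and $\psi(t-1)+\psi(t+1)\ge2\psi(t)$ for all $t$. A sum $\sum_i\psi_i(x_i)$ of such functions is {\em separable convex}. Affine functions and indicator functions of boxes are examples.

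An {\em edge} of $f$ is a set $\{u,v\}$ of exactly two points such that
\begin{equation}\label{edge}
\{u,v\}=\argmin(f[-p]+\delta_B)
\end{equation}
for some $p\in\RR^n$ and some finite box $B$. For polyhedra we say ``one-dimensional face'' instead of ``edge.'' If a set $M=\argmin(f[-p]+\delta_B)$ lies on a line, then any two consecutive points $u,v$ of $M$ form an edge, because $M\cap[u,v]=\{u,v\}$.

\subsection{Integrally convex functions}

For $x\in\RR^n$ let $N(x)=[\lfloor x\rfloor,\lceil x\rceil]$ and
\begin{equation}\label{ext}
\tilde f(x)=\min\Big\{\sum_{z\in N(x)}\lambda_zf(z)\ \Big|\ \sum_{z\in N(x)}\lambda_zz=x,\ \sum_{z\in N(x)}\lambda_z=1,\ \lambda\ge0\Big\}.
\end{equation}
The function $f$ is {\em integrally convex} if $\tilde f$ is convex on $\RR^n$. In that case, for $S=\dom f$ and for $S=\argmin f$, each point $x$ of the convex hull of $S$ is a convex combination of points of $S\cap N(x)$.

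A point $x\in\dom f$ is a {\em local minimizer} if $f(x)\le f(x+d)$ for all $d\in\{-1,0,1\}^n$.

\begin{theorem}\label{THknownIC}
Let $f$ be integrally convex and $\varphi$ separable convex.

{\rm(1)} $f+\varphi$ is integrally convex {\rm\cite[Section 3.4]{Mbook}}.

{\rm(2)} $f\conv\varphi$, and in particular $f^U$, is integrally convex if it does not take the value $-\infty$ {\rm\cite[Theorem 4.2]{MM}}.

{\rm(3)} Every local minimizer of $f$ is a global minimizer {\rm\cite{FT}, \cite[Theorem 3.21]{Mbook}}.
\end{theorem}

\subsection{Directed discrete midpoint convexity}\label{SCddm}

For $x,y\in\ZZ^n$, let $\mu(x,y)$ be the midpoint rounded toward $x$:
\[
\mu(x,y)_i=\begin{cases}\lceil(x_i+y_i)/2\rceil&(x_i\ge y_i),\\ \lfloor(x_i+y_i)/2\rfloor&(x_i<y_i).\end{cases}
\]
A function $f$ is {\em DDM-convex} \cite{TT} if
\begin{equation}\label{ddm}
f(x)+f(y)\ge f(\mu(x,y))+f(\mu(y,x))
\end{equation}
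for all $x,y\in\ZZ^n$. A set is DDM-convex if its indicator function is. The map $\mu$ commutes with origin shifts and with sign changes of individual variables. Separable convex functions are DDM-convex, and DDM-convex functions are integrally convex \cite{TT}.

\begin{theorem}[{\cite[Theorem 4.5]{TT}}]\label{THknownTT}
If $\dom f$ is a DDM-convex set and {\rm(\ref{ddm})} holds whenever $\|x-y\|_\infty=2$, then $f$ is DDM-convex.\footnote{The cited theorem gives a parallelogram inequality for each partition of the levels $1,\dots,\|x-y\|_\infty$. The partition into odd and even levels gives (\ref{ddm}).}
\end{theorem}

\subsection{L$^\natural$- and M$^\natural$-convex functions}

A function $f$ is {\em L$^\natural$-convex} if
\[
f(x)+f(y)\ge f(\lceil(x+y)/2\rceil)+f(\lfloor(x+y)/2\rfloor)\qquad(x,y\in\ZZ^n).
\]
Such functions are DDM-convex \cite[Proposition 3.5]{TT}. A function $f$ is {\em M$^\natural$-convex} if, whenever $x,y\in\dom f$ and $x_i>y_i$, we have $f(x)+f(y)\ge f(x-d)+f(y+d)$ for $d=e^i$ or for some $d=e^i-e^k$ with $x_k<y_k$.

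We say that a class {\em has Fenchel duality} if
\begin{equation}\label{fenchel}
\min(f+g)=\sup_{p\in\RR^n}\big(\min f[-p]+\min g[p]\big)
\end{equation}
for all members $f,g$ with nonempty finite effective domains. Both sides may be $+\infty$.

\begin{theorem}\label{THknownLM}
{\rm(1)} The L$^\natural$-convex functions and the M$^\natural$-convex functions each form an admissible class that is closed under origin shift and has Fenchel duality. The former class is closed under addition, and the latter under convolution {\rm\cite[Theorems 6.15, 7.11, 8.21]{Mbook}}.

{\rm(2)} Let $\dom f$ be nonempty and finite. Suppose that each $\argmin f[-p]$ is the set of integer points of an integral polytope whose one-dimensional faces are parallel to vectors $e^i$ or $e^i-e^k$. Then $f$ is M$^\natural$-convex {\rm\cite[Theorem 17.1]{Fbook}, \cite[Theorem 6.30]{Mbook}}.
\end{theorem}

\section{Projection Operation}\label{SCproj}

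\subsection{Characterization of integral convexity}

\begin{theorem}\label{THedge}
The following conditions on $f:\ZZ^n\to\RR\cup\{+\infty\}$ are equivalent. In {\rm(c)} and {\rm(d)}, $g$ ranges over the functions $f[-p]+\delta_B$ with $p\in\RR^n$ and $B$ a finite box.

{\rm(a)} $f$ is integrally convex.

{\rm(b)} Every edge $\{u,v\}$ of $f$ satisfies $\|u-v\|_\infty=1$.

{\rm(c)} For every $g$ and $i$, the projection $g^{\{i\}}$ is discrete convex in $x_i$.

{\rm(d)} For every $g$, each local minimizer of $g$ is a global minimizer.
\end{theorem}

\begin{proof}
By Theorem~\ref{THknownIC}, (a) implies (c) and (d).

Suppose that (b) fails, so that $\argmin g=\{u,v\}$ and $|u_i-v_i|\ge2$ for some $g$ and $i$. The values of $x_i$ that minimize $g^{\{i\}}$ are $u_i$ and $v_i$. They do not form an interval, so (c) fails. For small $\varepsilon>0$, the point $u$ is a local minimizer of $g[-\varepsilon(v-u)]$, while $v$ has a smaller value. So (d) fails too.

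It remains to derive (a) from (b). For a finite box $B$, let $P(B)\subseteq\RR^{n+1}$ be the convex hull of $\{(x,t)\mid x\in B,\ t\ge f(x)\}$. Let $H$ be a half-space $x_i\le c$ or $x_i\ge c$ of $\RR^n$ with $c\in\ZZ$. We claim that
\begin{equation}\label{cut}
P(B)\cap(H\times\RR)=P(B\cap H).
\end{equation}
The inclusion $\supseteq$ is clear. The left side, if nonempty, is the convex hull of its vertices plus the upward ray. So it suffices to show that each vertex has the form $(x,f(x))$ with $x\in B$.

This is true for a vertex of $P(B)$. Any other vertex is a point at which a one-dimensional face of $P(B)$ crosses the hyperplane $x_i=c$. That face is not vertical. It is therefore the convex hull of $\{(x,f(x))\mid x\in M\}$ for a collinear set $M=\argmin(f[-p]+\delta_B)$. Consecutive points of $M$ form edges of $f$, so by (b) their $i$th components differ by at most one. Hence some $x\in M$ has $x_i=c$, and the crossing point is $(x,f(x))$. This proves (\ref{cut}).

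Let $x$ lie in the convex hull of $B$. The box $N(x)$ is cut out of $B$ by $2n$ such half-spaces. Repeated use of (\ref{cut}) gives
\[
\min\{t\mid(x,t)\in P(B)\}=\min\{t\mid(x,t)\in P(N(x))\}=\tilde f(x).
\]
The left side is convex in $x$. Since $B$ is arbitrary, $\tilde f$ is convex.
\end{proof}

\begin{theorem}\label{THic}
The class of integrally convex functions on $\ZZ^n$ is admissible and contains every admissible class.
\end{theorem}

\begin{proof}
This class satisfies (A1) and (A2) by Theorem~\ref{THknownIC}, and (A3) by the definition of integral convexity. Conversely, (A1)--(A3) show that every member of an admissible class satisfies condition (c) of Theorem~\ref{THedge}.
\end{proof}

\subsection{Representable sets}

Let $\cC$ be admissible. A nonempty set $S\subseteq\ZZ^n$ is called {\em representable} if $S=\argmin h$ for some $h\in\cC$ that takes only finitely many distinct values. By (A1) we may, and always do, assume $\min h=0$. The projection $S^U$ is defined by $\delta_{S^U}=(\delta_S)^U$.

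\begin{lemma}\label{LMrep}
Let $\cC$ be admissible.

{\rm(1)} A two-point set is representable if and only if it is an edge of a member of $\cC$.

{\rm(2)} If $S$ is representable, so are $S^U$ and every nonempty intersection of $S$ with a box.

{\rm(3)} If $\cC$ is closed under convolution, Minkowski sums of representable sets are representable.

{\rm(4)} If $\cC$ is closed under addition, a nonempty intersection of two representable sets is representable. Moreover, for $f\in\cC$ and representable sets $S_1,\dots,S_r$, every edge of $f+\delta_{S_1}+\dots+\delta_{S_r}$ is an edge of a member of $\cC$.
\end{lemma}

\begin{proof}
(1) The function in (\ref{edge}) represents the edge. Conversely, if $\argmin h=\{u,v\}$, then (\ref{edge}) holds for $h$ with $p=\zero$ and $B=[u,v]$.

For (2), (3), and the first part of (4), use $h^U$, $h+\delta_B$, $h\conv h'$, and $h+h'$, where $h,h'$ represent the given sets. These functions again take finitely many values, and all infima are attained.

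For the last statement, let $h$ be the sum of functions representing $S_1,\dots,S_r$. It vanishes on $\bigcap_lS_l$ and is positive elsewhere. Consider an edge of $f+\sum_l\delta_{S_l}$ given by $p$ and a finite box $B$. For a large integer $m$, it equals $\argmin((f+mh)[-p]+\delta_B)$, and $f+mh\in\cC$.
\end{proof}

\section{Addition Operation}\label{SCadd}

\subsection{Results}

The following example shows how addition and projection together can destroy convexity.

\begin{example}\label{EXdmc}
The set $S=\{(0,0,0),(1,1,0),(1,0,-1),(2,1,-1)\}$ is discrete midpoint convex in the sense of \cite{MMTT}, but is not DDM-convex \cite[Example 3.3]{TT}. Fixing $x_3=0$ and projecting gives the constraint $x_1=x_2\in\{0,1\}$. Fixing $x_2=0$ and projecting gives $x_1=-x_3\in\{0,1\}$. Combining the two and eliminating $x_1$ gives $x_2=-x_3\in\{0,1\}$. The points of $S$ that satisfy this last constraint are $(0,0,0)$ and $(2,1,-1)$, and their first components leave a hole at $1$. Hence $\delta_S$ belongs to no admissible class closed under addition.
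\end{example}

The main theorem says that every violation of (\ref{ddm}) has this effect.

\begin{theorem}\label{THmain}
The class of DDM-convex functions on $\ZZ^n$ is admissible and closed under addition. It contains every admissible class that is closed under addition.
\end{theorem}

\begin{proof}
The first statement is due to \cite{TT}, and we recall the reason. Inequality (\ref{ddm}) is additive in $f$ and holds for separable convex functions. It passes to $f^U$ because $\mu$ acts componentwise. It implies integral convexity, and hence (A3). The second statement is proved in Sections~\ref{SClem} and \ref{SCproof}.
\end{proof}

The theorem also applies to families that have no closure property at all. Let $\Gamma$ be any family of functions, each in finitely many integer variables. A {\em sum over $\Gamma$} is a function
\[
F(z)=\sum_{l=1}^rf_l(z_{s_l(1)},\dots,z_{s_l(n_l)})\qquad(z\in\ZZ^m),
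\]
where $f_l\in\Gamma$ has $n_l$ variables and $s_l(1),\dots,s_l(n_l)$ are distinct indices in $\{1,\dots,m\}$.

\begin{theorem}\label{THfamily}
The following conditions on $\Gamma$ are equivalent.

{\rm(a)} Every member of $\Gamma$ is DDM-convex.

{\rm(b)} Every sum over $\Gamma$ is integrally convex.

{\rm(c)} For every sum $F$ over $\Gamma$, vector $p$, finite box $B$, and index $i$, the optimal value $\min\{F[-p](z)\mid z\in B,\ z_i=t\}$ is discrete convex in $t$.

{\rm(d)} For every such $F$, $p$, and $B$, each local minimizer of $F[-p]+\delta_B$ is a global minimizer.
\end{theorem}

\begin{proof}
Conditions (b), (c), and (d) are equivalent by Theorem~\ref{THedge}. Under (a), every sum satisfies (\ref{ddm}), since $\mu$ acts componentwise. This gives (b).

Assume (b), and let $f\in\Gamma$ have $n$ variables. Let $\cC$ consist of the functions
\[
x\mapsto\inf\{(F+\varphi)(x,w)\mid w\in\ZZ^m\}\qquad(x\in\ZZ^n)
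\]
that do not take the value $-\infty$, where $m\ge0$, $F$ is a sum over $\Gamma$, and $\varphi$ is separable convex. Then $f\in\cC$, and (A1) is clear.

For (A2), replace the variables $x_i$ $(i\notin U)$ in $F+\varphi$ by new components of $w$. The members of $\cC$ are integrally convex by (b) and Theorem~\ref{THknownIC}, so (A3) holds. Finally, $\cC$ is closed under addition, as we see by giving the two summands disjoint sets of variables $w$. By Theorem~\ref{THmain}, $f$ is DDM-convex.
\end{proof}

\begin{remark}
Suppose that a class of integrally convex functions contains the separable convex functions, and is closed under addition and under convolution with separable convex functions. Then it is admissible, so all its members are DDM-convex. This explains the counterexamples for discrete midpoint convexity in \cite[Section 4.2]{MM}.
\end{remark}

\begin{remark}
DDM-convexity is preserved by scaling $f(x)\mapsto f(\alpha x)$, and has a proximity theorem with the bound $n(\alpha-1)$ \cite{TT}. Thus the scaling algorithm of \cite{TT} applies to every admissible class closed under addition, although the axioms do not mention scaling.
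\end{remark}

\begin{remark}
For each $i$, choose any rule $r_i$ with $r_i(s,t)\in\{\lfloor(s+t)/2\rfloor,\lceil(s+t)/2\rceil\}$, and put $r(x,y)=(r_i(x_i,y_i))_{i\in V}$. Consider the functions that satisfy
\[
f(x)+f(y)\ge f(r(x,y))+f(x+y-r(x,y))\qquad(x,y\in\ZZ^n).
\]
They form an admissible class closed under addition: the inequality is additive, $r$ acts componentwise, and in one variable the inequality means discrete convexity. Hence every componentwise version of midpoint convexity, when imposed on all pairs, implies DDM-convexity.
\end{remark}

\begin{remark}
None of the axioms can be omitted from Theorem~\ref{THmain}. Without (A1), take the functions $\psi(x_1+x_2+x_3)$ on $\ZZ^3$ with $\psi$ discrete convex. Without (A2), take the locally discrete midpoint convex functions. Without (A3), take all functions.
\end{remark}

\subsection{Two lemmas}\label{SClem}

The first lemma replaces the assumption on $\dom f$ in Theorem~\ref{THknownTT} by integral convexity.

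\begin{lemma}\label{LMlocal}
If $f$ is integrally convex and satisfies {\rm(\ref{ddm})} whenever $\|x-y\|_\infty=2$, then $f$ is DDM-convex.
\end{lemma}

\begin{proof}
By Theorem~\ref{THknownTT} it suffices to show that $S=\dom f$ is a DDM-convex set. For distinct $x,y\in S$ put $m=\|y-x\|_\infty$. Let $d(x,y)_i$ be the sign of $y_i-x_i$ if $|y_i-x_i|=m$, and $0$ otherwise. We show by induction on $m$ that
\begin{equation}\label{top}
x+d(x,y)\in S.
\end{equation}
For $m=1$ this point is $y$.

Let $m\ge2$. After a shift and sign changes, we have $x=\zero\le y$ and $d(x,y)=\one_A$ with $A=\{i\mid y_i=m\}$. By integral convexity there is a point $u\in S\cap N(y/m)$. It is a $\{0,1\}$-vector with $\one_A\le u\le y$. Thus $\|y-u\|_\infty=m-1$ and $d(u,y)=\one_{A'}$, where
\[
A'=A\cup\{i\mid y_i=m-1,\ u_i=0\}.
\]
By induction, $w=u+\one_{A'}\in S$. The components of $w$ are $2$ on $A$, and $0$ or $1$ elsewhere. Hence $\|w\|_\infty=2$, and the hypothesis gives $\one_A=\mu(\zero,w)\in S$. This proves (\ref{top}).

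Now start from any $x,y\in S$. While $\|y-x\|_\infty\ge2$, replace $(x,y)$ by $(x+d(x,y),\,y+d(y,x))$. By (\ref{top}) the pair stays in $S$. Each replacement preserves $x+y$, decreases $\|y-x\|_1$, and does not reverse the sign of any $y_i-x_i$. The process therefore ends at the two directed midpoints of the original pair.
\end{proof}

The second lemma turns the absence of certain edges into an inequality. It needs no convexity assumption.

\begin{lemma}\label{LMexch}
Let $u,v\in\dom g$ with $\|u-v\|_\infty\le1$. Split $\{i\mid u_i\ne v_i\}$ into disjoint sets $K$ and $K'$, and write $v-u=d+d'$ with $d$ supported on $K$ and $d'$ on $K'$. Suppose that $g$ has no edge $\{a,b\}\subseteq[u,v]$ such that $b-a$ agrees with $v-u$ both at some index of $K$ and at some index of $K'$. Then
\[
g(u)+g(v)\ge g(u+d)+g(u+d').
\]
\end{lemma}

\begin{proof}
After a shift and sign changes, we have $u=\zero$, $d=\one_K$, and $d'=\one_{K'}$. We write $g(X)$ for $g(\one_X)$ and use induction on $|K|+|K'|$. We may assume that $K$ and $K'$ are nonempty.

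{\bf Case 1}: $g(D)<+\infty$ for some nonempty proper subset $D$ of $K$ or of $K'$. Assume $D\subset K$. The hypothesis is inherited by the pair $\one_D,\one_{K\cup K'}$ with the sets $K\setminus D$ and $K'$. Hence
\[
g(D)+g(K\cup K')\ge g(K)+g(D\cup K').
\]
In particular, $g(D\cup K')$ is finite. The hypothesis is also inherited by the pair $\zero,\one_{D\cup K'}$ with the sets $D$ and $K'$. Hence
\[
g(\emptyset)+g(D\cup K')\ge g(D)+g(K').
\]
Adding the two inequalities gives the assertion.

{\bf Case 2}: There is no such $D$. Let $P$ be the convex hull of $\dom g\cap[u,v]$. It is a $\{0,1\}$-polytope with $\zero$ as a vertex.

The two ends of any one-dimensional face of $P$ form an edge of $g$. Indeed, choose $p_0$ so that $g[-p_0]$ takes equal values at the two ends, and choose $q$ so that $\langle q,\cdot\rangle$ is maximized over $P$ exactly on that face. Then use $p=p_0+mq$ with large $m$ in (\ref{edge}).

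Consider a one-dimensional face joining $\zero$ to $\one_D$. By the hypothesis, $D$ does not meet both $K$ and $K'$, and so $D=K$ or $D=K'$. The polytope $P$ lies in the cone generated by these faces, and contains $\one_{K\cup K'}$. It follows that
\[
\dom g\cap[u,v]=\{\zero,\ \one_K,\ \one_{K'},\ \one_{K\cup K'}\}.
\]
Choose $p$ with $g[-p](\emptyset)=g[-p](K\cup K')$ and $g[-p](K)=g[-p](K')$. If the assertion failed, the first common value would be smaller than the second. Then $\{u,v\}$ would be an edge, contrary to the hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{THmain}}\label{SCproof}

Let $\cC$ be admissible and closed under addition, and let $f\in\cC$. All members of $\cC$ are integrally convex by Theorem~\ref{THic}. By Lemma~\ref{LMlocal}, it suffices to prove (\ref{ddm}) for $x,y\in\dom f$ with $\|x-y\|_\infty=2$.

Applying the same shift and sign changes to all members of $\cC$ gives another admissible class closed under addition. So we may assume $x=\zero$ and $y\in\{0,1,2\}^n$. With $I=\{i\mid y_i=2\}$ and $J=\{j\mid y_j=1\}$, the inequality to be proved is
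\begin{equation}\label{goal}
f(\zero)+f(y)\ge f(\one_I)+f(\one_{I\cup J}).
\end{equation}

If $\cC$ could force all variables in $J$ to be equal, (\ref{goal}) would follow from integral convexity at $y/2$. In general it can force only some of these equalities. We identify them in Step 1 and impose them in Step 2. In Step 3 we use the fact that the missing equalities exclude certain edges.

\medskip
{\bf Step 1.} An {\em arc} on axis $i$ is a triple $\alpha=(i;s,t)$ with $s,t\in\{0,\dots,y_i\}$ and $|s-t|=1$. Its reverse is $\bar\alpha=(i;t,s)$. For $i\in I\cup J$ put $\alpha_i=(i;0,1)$. An axis $j\in J$ carries only the two arcs $\alpha_j$ and $\bar\alpha_j$.

For arcs $\alpha=(i;s,t)$ and $\beta=(k;s',t')$ with $i\ne k$, define
\[
L(\alpha,\beta)=\{z\in\ZZ^n\mid(z_i,z_k)=(s,s')\text{ or }(z_i,z_k)=(t,t')\}.
\]
We call $\alpha$ and $\beta$ {\em linked} if this set is representable. This symmetric relation has the following properties.
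\begin{itemize}
\item[(L1)] If $\alpha$ and $\beta$ are linked, so are $\bar\alpha$ and $\bar\beta$.
\item[(L2)] If $\alpha,\beta,\gamma$ lie on three different axes and $\beta$ is linked to both $\alpha$ and $\gamma$, then $\alpha$ and $\gamma$ are linked.
\item[(L3)] Let $\{a,b\}\subseteq[\zero,y]$ be an edge of a member of $\cC$, and let $i\ne k$ be indices with $a_i\ne b_i$ and $a_k\ne b_k$. Then $(i;a_i,b_i)$ and $(k;a_k,b_k)$ are linked arcs.
\end{itemize}
For (L1), the two sets coincide. For (L2), the set $L(\alpha,\gamma)$ is the projection of $L(\alpha,\beta)\cap L(\beta,\gamma)$ to the axes of $\alpha$ and $\gamma$. For (L3), we have $\|a-b\|_\infty=1$ by Theorem~\ref{THedge}, and the set in question is $\{a,b\}^{\{i,k\}}$. Lemma~\ref{LMrep} gives representability in both cases.

Write $\alpha\approx\beta$ if the two arcs are equal or are joined by a chain in which consecutive arcs are linked. This is an equivalence relation.

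\medskip
Claim 1: If $j,k\in J$ are distinct and $\alpha_j\approx\alpha_k$, then $\alpha_j$ and $\alpha_k$ are linked.

(Proof) Take a shortest chain $\alpha_j=\gamma_0,\gamma_1,\dots,\gamma_l=\alpha_k$. Its terms are distinct. Suppose that it contains both $\bar\alpha_j$ and $\bar\alpha_k$. Reverse every arc in the part of the chain that runs from one of them to the other. By (L1) this gives a shorter chain joining $\alpha_j$ and $\alpha_k$, which is impossible.

By the symmetry of $j$ and $k$, we may thus assume that $\bar\alpha_j$ does not occur. Then none of $\gamma_1,\dots,\gamma_l$ lies on axis $j$. By (L2) and induction on $r$, the arc $\alpha_j$ is linked to $\gamma_r$ for $r=1,\dots,l$. This proves Claim 1.

\medskip
{\bf Step 2.} Define
\[
g=f+\delta_{[\zero,y]}+\sum\delta_{L(\alpha_j,\alpha_k)},
\]
where the sum is over distinct $j,k\in J$ with $\alpha_j\approx\alpha_k$. Thus
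\begin{equation}\label{equal}
z_j=z_k\qquad(z\in\dom g;\ j,k\in J;\ \alpha_j\approx\alpha_k).
\end{equation}
The functions $g$ and $f$ agree at the four points in (\ref{goal}).

By Claim 1 and Lemma~\ref{LMrep}(4), every edge of $g$ is an edge of a member of $\cC$. Hence (L3) applies to the edges of $g$, and $g$ is integrally convex by Theorem~\ref{THedge}.

The function $\tilde g$ is polyhedral convex and is finite at $y/2$, so it has a subgradient $p$ there. Subtracting a linear function changes neither the edges nor the inequality (\ref{goal}). Replacing $f$ and $g$ by $f[-p]$ and $g[-p]$, we may assume that $y/2$ minimizes $\tilde g$.

Take an optimal convex combination in (\ref{ext}) for $\tilde g(y/2)$, and let $W\subseteq N(y/2)$ be the set of points with positive coefficients. The average of $g$ over this combination is $\tilde g(y/2)\le\min g$. Therefore:
\begin{itemize}
\item[(W)] Every $w\in W$ minimizes $g$ and has $w_i=1$ for all $i\in I$. For each $j\in J$, both values $w_j=0$ and $w_j=1$ occur in $W$.
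\end{itemize}

{\bf Step 3.} We compare each end of the pair with its directed midpoint.

\medskip
Claim 2: $g(\one_I)\le g(\zero)$.

(Proof) Let $z$ be a maximal vector in $[\zero,\one_I]$ with $g(z)\le g(\zero)$. Suppose that $z_i=0$ for some $i\in I$.

By (\ref{equal}), each point of $W$ is constant on the set $\{j\in J\mid\alpha_j\approx\alpha_i\}$. By (W) we can choose $w\in W$ that vanishes on this set. Both $z$ and $w$ are $\{0,1\}$-vectors, and $z\le w$. Put
\[
K=\{k\mid z_k<w_k,\ \alpha_k\approx\alpha_i\},\qquad
K'=\{k\mid z_k<w_k,\ \alpha_k\not\approx\alpha_i\}.
\]
By the choice of $w$ we have $i\in K\subseteq I$.

Suppose that an edge $\{a,b\}\subseteq[z,w]$ of $g$ had $b_k-a_k=b_l-a_l=1$ for some $k\in K$ and $l\in K'$. Then $\alpha_k$ and $\alpha_l$ would be linked by (L3), contrary to the definitions of $K$ and $K'$. So Lemma~\ref{LMexch} applies to $z$ and $w$. Since $w$ minimizes $g$, we obtain
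\[
g(z)+g(w)\ge g(z+\one_K)+g(z+\one_{K'})\ge g(z+\one_K)+g(w).
\]
Hence $g(z+\one_K)\le g(z)\le g(\zero)$, which contradicts the maximality of $z$. Thus $z=\one_I$, and Claim 2 is proved.

\medskip
Now apply the reflection $z\mapsto y-z$ to $\cC$, $g$, and $W$. It maps $[\zero,y]$ onto itself, arcs to arcs, and links to links of the reflected class. For $j\in J$ it interchanges $\alpha_j$ and $\bar\alpha_j$. By (L1), $\alpha_j\approx\alpha_k$ is equivalent to $\bar\alpha_j\approx\bar\alpha_k$. Hence (L3), (\ref{equal}), and (W) remain valid after the reflection.

Claim 2 for the reflected function gives $g(y-\one_I)\le g(y)$, that is, $g(\one_{I\cup J})\le g(y)$. Adding this to Claim 2 yields (\ref{goal}). The proof of Theorem~\ref{THmain} is complete. \qed

\section{Convolution Operation and Fenchel Duality}\label{SCconv}

\subsection{Results}

For $\tau\in\{+1,-1\}^n$, let $\mathcal M_\tau$ be the class of functions $f$ for which $f(\tau_1x_1,\dots,\tau_nx_n)$ is M$^\natural$-convex. Define $\mathcal L_\tau$ from L$^\natural$-convexity in the same way.

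\begin{theorem}\label{THM}
Each $\mathcal M_\tau$ is admissible and closed under convolution. Every class with these properties is contained in some $\mathcal M_\tau$.
\end{theorem}

\begin{theorem}\label{THL}
Each $\mathcal L_\tau$ is admissible, is closed under addition and origin shift, and has Fenchel duality. Every class with these properties is contained in some $\mathcal L_\tau$.
\end{theorem}

The first statement of each theorem follows from Theorem~\ref{THknownLM}(1). We prove the second statements.

\subsection{Proofs of Theorems~\ref{THM} and \ref{THL}}

\begin{lemma}\label{LMLM}
{\rm(1)} If every edge $\{u,v\}$ of $f$ has $v-u=\pm\one_U$ for some $U$, then $f$ is L$^\natural$-convex.

{\rm(2)} If every edge $\{u,v\}$ of $f$ has $v-u$ of the form $\pm e^i$ or $e^i-e^k$, then $f$ is M$^\natural$-convex.
\end{lemma}

\begin{proof}
In both cases $f$ is integrally convex by Theorem~\ref{THedge}.

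(1) Apply Lemma~\ref{LMexch} with $K=\{i\mid u_i<v_i\}$ and $K'=\{i\mid u_i>v_i\}$. This gives
\[
f(u)+f(v)\ge f(u\vee v)+f(u\wedge v)\qquad(\|u-v\|_\infty\le1),
\]
where $\vee$ and $\wedge$ denote componentwise maximum and minimum.

Let $x,y\in\dom f$ and $c=(x+y)/2$. Among the optimal combinations in (\ref{ext}) for $\tilde f(c)$, take one that maximizes $\sum_z\lambda_z(\sum_iz_i)^2$. Its support is a chain. Otherwise we could move weight from two incomparable points $u,v$ to $u\vee v$ and $u\wedge v$, and increase this quantity. Since $c$ is half-integral, the chain consists of $\lfloor c\rfloor$ and $\lceil c\rceil$ with equal weights. Thus $f(x)+f(y)\ge2\tilde f(c)=f(\lceil c\rceil)+f(\lfloor c\rfloor)$.

(2) Let $B$ be a finite box that meets $\dom f$, and let $M=\argmin(f[-p]+\delta_B)$. By integral convexity, $M$ is the set of integer points of its convex hull. The points of $M$ on a one-dimensional face of this hull form the minimizer set for a slightly perturbed $p$. So that face is parallel to an edge of $f$. By Theorem~\ref{THknownLM}(2), $f+\delta_B$ is M$^\natural$-convex. The exchange condition for $x,y$ involves only points of $[x,y]$, so $f$ is M$^\natural$-convex.
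\end{proof}

\begin{lemma}\label{LMgap}
Let $\cC$ be admissible and have Fenchel duality. Then two disjoint representable two-point sets cannot have the same midpoint.
\end{lemma}

\begin{proof}
Suppose that two such sets have the midpoint $c$. By (A1) they are represented by functions $h,h'$ with finite effective domains. Since the sets are disjoint, $\min(h+h')>0$. On the other hand, $\min h[-p]\le-\langle p,c\rangle$ and $\min h'[p]\le\langle p,c\rangle$ for every $p$. This contradicts (\ref{fenchel}).
\end{proof}

Let $E=\{\pm e^i\mid i\in V\}$. In each proof we construct an equivalence relation $\sim$ on $E$ such that $a\sim b$ implies $-a\sim-b$, and $a\sim-a$ never holds. The equivalence classes then come in pairs $C,-C$ with $C\ne-C$. Choose one class from each pair, and define $\tau$ so that every $\tau_ie^i$ lies in a chosen class. Then
\begin{equation}\label{sign}
se^i\sim te^k\ \Longrightarrow\ \tau_is=\tau_kt\qquad(s,t\in\{+1,-1\}).
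\end{equation}

In both theorems, translates of representable sets are representable. For Theorem~\ref{THL} this follows from closure under origin shift. For Theorem~\ref{THM}, note that $S^\emptyset=\ZZ^n$ for any representable $S$. So all singletons are representable by Lemma~\ref{LMrep}(2), and Lemma~\ref{LMrep}(3) applies.

Let $\{u,u+d\}$ be an edge of a member of the class, and let $d_i,d_k\ne0$ with $i\ne k$. Translating the edge, projecting it to $\{i,k\}$, and fixing the other variables at $0$, we see that
\begin{equation}\label{pair}
\{\zero,\ d_ie^i+d_ke^k\}\ \text{is representable.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{THM}]
Let $a\sim b$ mean that $a=b$ or that $\{\zero,a-b\}$ is representable. By translation, this relation is symmetric and compatible with negation. We have $a\not\sim-a$, since by Theorems~\ref{THedge} and \ref{THic} the set $\{\zero,2a\}$ is not an edge of a member.

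Suppose $a\sim b\sim c$ with $a\ne b\ne c$. Then the axis of $b$ differs from those of $a$ and $c$. The Minkowski sum
\[
\{\zero,a-b\}+\{\zero,b-c\}=\{\zero,\ a-b,\ b-c,\ a-c\}
\]
is representable. Fixing the component on the axis of $b$ at $0$ leaves $\{\zero,a-c\}$. So $\sim$ is transitive.

For an edge as in (\ref{pair}) we have $d_ie^i\sim-d_ke^k$. By (\ref{sign}), $\tau_id_i=-\tau_kd_k$. Hence the vector $(\tau_ld_l)_{l\in V}$ has at most one component $+1$ and at most one component $-1$. Lemma~\ref{LMLM}(2) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THL}]
Let $a\sim b$ mean that $a=b$, or that $a,b$ lie on different axes and $\{\zero,a+b\}$ is representable. This relation is symmetric and compatible with negation, and $a\not\sim-a$.

Suppose $a\sim b\sim c$ with $a,b,c$ distinct. If $c=-a$, then $\{\zero,a+b\}$ and $\{a,b\}=a+\{\zero,b+c\}$ are both representable, contrary to Lemma~\ref{LMgap}. So the three axes are different. Intersect the projection of $\{\zero,a+b\}$ to the axes of $a,b$ with the projection of $\{\zero,b+c\}$ to the axes of $b,c$. Project the result to the axes of $a,c$, and fix the other variables at $0$. This gives $\{\zero,a+c\}$, so $\sim$ is transitive by Lemma~\ref{LMrep}.

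For an edge as in (\ref{pair}), the implication (\ref{sign}) gives $\tau_id_i=\tau_kd_k$. Lemma~\ref{LMLM}(1) completes the proof.
\end{proof}

\section{Composition Operation}\label{SCcomp}

Finally we let the number of variables vary, and consider an operation in which each variable is shared by at most two functions. For $\sigma\in\{+1,-1\}$, the {\em $\sigma$-composition} of $f(x,y)$ and $g(y,z)$ is
\[
(f\circ g)(x,z)=\inf_y\{f(x,y)+g(\sigma y,z)\}.
\]
Here $x,y,z$ are blocks of integer variables, and one of $x,z$ may be empty. For $\sigma=+1$ the shared variables are set equal, like potentials. For $\sigma=-1$ they sum to zero, like flows.

Let $\cC$ be the union of admissible classes $\cC_n$ on $\ZZ^n$ $(n\ge1)$. Assume that each $\cC_n$ contains the separable convex functions, and is closed under origin shift, permutation of variables, and multiplication by positive constants.

\begin{theorem}\label{THcomp}
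If $\cC$ is closed under $\sigma$-composition for one value of $\sigma$, then at least one of the following holds.

{\rm(i)} Every member of $\cC$ is DDM-convex.

{\rm(ii)} Every edge $\{u,v\}$ of every member has $v-u$ of the form $\pm e^i$ or $\pm e^i\pm e^k$ with $i\ne k$.

\noindent If moreover $\cC_2$ has Fenchel duality, then all members are L$^\natural$-convex when $\sigma=+1$, and all are M$^\natural$-convex when $\sigma=-1$.
\end{theorem}

\begin{proof}
Call $d\in\{+1,-1\}^k$ {\em realizable} if $\{\zero,d\}$ is representable in $\cC_k$. Composition with a zero function deletes variables. Hence the vector of nonzero components of $v-u$ is realizable for every edge $\{u,v\}$ of a member. Realizability is also preserved by negation, by permutation, and by deleting some but not all components.

Let $a,b\in\{+1,-1\}$. Composing functions that represent $\{\zero,(d,a)\}$ and $\{\zero,\sigma ab\,(b,d')\}$ shows that
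\begin{equation}\label{glue}
(d,a)\text{ and }(b,d')\text{ are realizable}\ \Longrightarrow\ (d,\sigma ab\,d')\text{ is realizable}.
\end{equation}

{\bf Case 1}: No pair $(b,c)$ with $bc=-\sigma$ is realizable. Then, for every edge, any two nonzero components of $v-u$ have product $\sigma$. If $\sigma=+1$, all members are L$^\natural$-convex by Lemma~\ref{LMLM}(1), and (i) holds. If $\sigma=-1$, then (ii) holds, and all members are M$^\natural$-convex by Lemma~\ref{LMLM}(2).

{\bf Case 2}: Such a pair $(b,c)$ is realizable. By (\ref{glue}), if $(d,a)$ is realizable then so is $(d,-a)$. In particular, $(1,1)$ and $(1,-1)$ are both realizable. By Lemma~\ref{LMgap}, $\cC_2$ does not have Fenchel duality.

Suppose that (ii) fails. Then some vector of length three is realizable. By (\ref{glue}), lengths $k$ and $3$ produce length $k+1$. Since individual signs can be changed, every $\{+1,-1\}$-vector is realizable.

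Let $f\in\cC$ and $x,y\in\dom f$ with $\|x-y\|_\infty=2$. By (A1) we may assume $\dom f\subseteq[x,y]$. Put $J=\{j\mid|x_j-y_j|=1\}$. If $J=\emptyset$, then (\ref{ddm}) follows from integral convexity.

Otherwise let $h$ represent $\{(\sigma x_J,x_J),(\sigma y_J,y_J)\}$, where $x_J$ denotes the subvector on $J$. Let $f_m\in\cC$ be the composition of $f$ with $mh$ along the variables in $J$, and put
\[
g=f+\delta_S,\qquad S=\{z\mid z_J=x_J\text{ or }z_J=y_J\}.
\]
For large $m$ we have $f_m=g$ on $\dom g$, and $f_m\to+\infty$ at every other point. Thus each edge of $g$ is an edge of some $f_m$, and $g$ is integrally convex by Theorem~\ref{THedge}.

The only points of $S$ in $N((x+y)/2)$ are $\mu(x,y)$ and $\mu(y,x)$. Hence the inequality $g(x)+g(y)\ge2\tilde g((x+y)/2)$ is exactly (\ref{ddm}). Lemma~\ref{LMlocal} now gives (i).
\end{proof}

\section{Concluding Remarks}\label{SCend}

Table~\ref{TB} lists the characterizations obtained for a fixed dimension.

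\begin{table}[ht]
\caption{Maximal admissible classes on $\ZZ^n$}\label{TB}
\begin{center}
\begin{tabular}{l|l|l}
\hline
further requirement & maximal classes & reference\\
\hline\hline
none & integrally convex (unique) & Th.~\ref{THic}\\
addition & DDM-convex (unique) & Th.~\ref{THmain}\\
convolution & M$^\natural$-convex, up to signs & Th.~\ref{THM}\\
addition, shift, Fenchel duality & L$^\natural$-convex, up to signs & Th.~\ref{THL}\\
\hline
\end{tabular}
\end{center}
\end{table}

Theorem~\ref{THcomp} is a dichotomy and not a complete list of maximal classes. The directions in its alternative (ii) are those of bisubmodular polyhedra, which underlie the BS-convex functions of Fujishige \cite{Fbs}; see also \cite{Iwa}. The class of all functions with these edge directions is not closed under composition. For example, composing the indicator functions of $\{x\in\ZZ^3\mid x_1+x_2+x_3=0\}$ and $\{(0,0),(1,1)\}$ along two variables gives the indicator function of $\{0,-2\sigma\}$. We leave open the description of the maximal composition-closed classes within alternative (ii).

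\end{document}
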